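# Cycles and Chaos under Riemannian Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which costs of motion rule out limit cycles, and which rule out chaos, when agents are matched to play a symmetric normal form game. With three strategies, the replicator dynamics have no limit cycles, by a theorem of Zeeman and Hofbauer. We show that this property characterizes them: up to a change of speed, all other Riemannian game dynamics have a stable limit cycle in some game. If only interior cycles are counted, the exceptions are the Fisher metrics of the eight bivariate exponential families with simple quadratic variance. With four or more strategies, all Riemannian game dynamics have a horseshoe in some game. Unless the metric is conformal to a constant one, the horseshoe is interior, can be made arbitrarily small, and survives perturbations of the payoffs.

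## 1. Introduction

When agents are matched to play a normal form game, payoffs are linear in the population state. Any nonlinearity in the law of motion must then come from the rule that turns payoffs into motion. For the Riemannian game dynamics of Mertikopoulos and Sandholm (2018), this rule is a metric, fixed before the game is chosen. We ask how the metric limits the behavior that games can produce.

The two leading examples share a special property. With three strategies, neither the replicator dynamics nor the Euclidean projection dynamics has an interior limit cycle in any matching game. Mertikopoulos and Sandholm trace many common features of these examples to the fact that both metrics are Hessians, and one might expect the same explanation here.

In Section 3 we show that the property is far more rigid. It holds if and only if the metric is conformal to a Hessian metric whose inverse is a quadratic polynomial of a particular form. Up to affine maps and scaling there are eight such metrics. Once the boundary of the simplex is taken into account, only the Shahshahani metric remains. Thus, up to a change of speed, *the replicator dynamics are the only Riemannian game dynamics without limit cycles in three-strategy matching games* (Theorem 3.4).

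In Section 4 we show that *with four or more strategies, all Riemannian game dynamics are chaotic in some matching game* (Theorem 4.4). The main tool is a rescaling. If the metric is not conformal to a constant one, suitable games magnify one of its first derivatives and suppress everything else. The limit is the same third-order equation for every metric, and we prove that this equation has a stable cycle and a robust horseshoe. For constant metrics, the chaos comes from the boundary.

### Related work

The absence of limit cycles under the three-strategy replicator dynamics goes back to Zeeman (1980) and was proved in general by Hofbauer (1981). The sufficiency half of our Theorem 3.3 extends the Dulac function argument behind that result (see Hofbauer and Sigmund, 1998). Limit cycles are known to appear in particular modifications of the model, such as power-law kinetics (Boros et al., 2017) and nonlinear payoffs (Griffin and Wu, 2023). We know of no earlier converse. The eight exceptional metrics are familiar in other fields: they are those of the simple quadratic exponential families of Casalis (1996), and they have constant Hessian sectional curvature in the sense of Shima (1995).

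Chaos under the four-strategy replicator dynamics was found by Arneodo et al. (1980), in Lotka–Volterra form, and by Skyrms (1992). Andrade et al. (2021) show that the replicator dynamics approximate arbitrary flows when the number of strategies may grow. These results concern one metric. Bielawski et al. (2021) cover a class of regularizers, but their chaos is caused by large steps in discrete time. Our result holds in continuous time, for every metric, and with the fewest strategies possible.

## 2. Matching games and Riemannian dynamics

### Notation

Let $\mathcal X$ be the simplex in $\mathbb R^n$, where $n\ge3$, let $\mathcal X^\circ$ be its relative interior, and put $d=n-1$. Greek subscripts refer to strategies. Otherwise we work in affine coordinates $x\in\mathbb R^d$ on the hyperplane containing $\mathcal X$. We write $\partial_u$ for the derivative along a constant vector $u$.

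### 2.1. The dynamics

A *matching game* has payoffs $Ax$ for an $n\times n$ matrix $A$. Restricted to the tangent space of $\mathcal X$, the payoffs form an affine covector field $v(x)=Bx+b$. Since $\sum_\alpha x_\alpha=1$, every affine covector field arises in this way.

A *metric* is a field $G$ of positive definite matrices on the open positive orthant. We assume throughout that $G$ is $C^\infty$ there. Let $g$ be the $d\times d$ matrix of its restriction to $\mathcal X^\circ$, and put $V=g^{-1}$. The *Riemannian game dynamics* select the admissible velocity $z$ that maximizes $v(x)\cdot z-\frac12 z^\top g(x)z$. On $\mathcal X^\circ$ this gives
$$\dot x=F(x)=V(x)(Bx+b).\tag{RmD}$$
Two metrics are *conformal* if their restrictions $g$ differ by a positive scalar function. Their interior dynamics then differ only in speed. A metric is *Hessian* if $g=\operatorname{Hess}h$ for some function $h$.

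In the original $n$ coordinates, $V$ is represented by
$$M=G^{-1}-\frac{G^{-1}\mathbf 1\mathbf 1^\top G^{-1}}{\mathbf 1^\top G^{-1}\mathbf 1}.$$

**Example 2.1.** The Euclidean metric has constant $M$ and generates the projection dynamics. The Shahshahani metric $G=\operatorname{diag}(1/x_\alpha)$ has $M=\operatorname{diag}(x)-xx^\top$ and generates the replicator dynamics.

### 2.2. The boundary

Following Mertikopoulos and Sandholm, we call a metric *extendable* if $G^{-1}$ has a $C^1$ extension to the closed orthant of one of two kinds.

In the *minimal-rank* case, the image of $G^{-1}(x)$ consists of the vectors supported on $\operatorname{supp}(x)$. Then $M$ is continuous on $\mathcal X$, the image of $M(x)$ is the tangent space of the smallest face containing $x$, and the relative interior of each face is invariant.

In the *full-rank* case, $G^{-1}$ remains invertible. Suppose that $\mathcal X$ is locally the half-space $\{z\ge0\}$, and let $\nu$ be the $g$-normal to the facet $\{z=0\}$, scaled so that $\nu_z=1$. On the facet, the velocity is
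$$F\ \text{ if }F_z\ge0,\qquad F-F_z\,\nu\ \text{ if }F_z<0.\tag{2.1}$$
In the second case we say that the solution *slides*.

For both kinds, forward solutions exist and are unique (Mertikopoulos and Sandholm, 2018, Proposition 6.1).

### 2.3. Cycles and horseshoes

A *limit cycle* is an isolated nonconstant periodic orbit. We call it *stable* if it is asymptotically stable.

We use the Hopf theorem in the following form (Kuznetsov, 2004, Chapters 3 and 5). Suppose that in a smooth family of vector fields, a simple pair of eigenvalues $\pm i\omega$ of a rest point crosses the imaginary axis with positive speed, while the other eigenvalues have negative real parts. Suppose also that the normal form at the crossing,
$$\dot z=i\omega z+cz|z|^2+O(|z|^4),\tag{2.2}$$
has $\operatorname{Re}c<0$. Then a hyperbolic stable limit cycle branches off from the rest point.

A *section* is a compact set $\Sigma$ whose return times are bounded away from zero. A *horseshoe* consists of disjoint compact sets $K_0,K_1\subset\Sigma$ and a continuous map $P\colon K_0\cup K_1\to\Sigma$, obtained by following solutions for a positive, continuously varying time, such that:

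1. for every binary sequence $(\sigma_k)_{k\ge0}$, some point $q$ satisfies $P^k(q)\in K_{\sigma_k}$ for all $k$;
2. if the sequence is periodic, $q$ can be chosen periodic.

The map $P$ then has topological entropy at least $\log2$, and the dynamics have infinitely many periodic orbits.

## 3. Three strategies

In this section $n=3$, and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

### 3.1. Simple quadratic metrics

For a Hessian metric, the map $y=Dh(x)$ is a diffeomorphism of $\mathcal X^\circ$ onto its image. The conjugate function $\varphi(y)=x\cdot y-h(x)$ satisfies $x=D\varphi$ and $V=\operatorname{Hess}\varphi$. In these coordinates (RmD) reads $\dot y=Bx+b$, and its divergence is $\operatorname{tr}(BV)$. Writing $\operatorname{div}_\rho F=\rho^{-1}\operatorname{div}(\rho F)$ and using $dy=\det g\,dx$, we obtain
$$\operatorname{div}_{\det g}F=\operatorname{tr}(BV(x)).\tag{3.1}$$

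We call a metric *simple quadratic* if it is Hessian and there is a constant $a$ such that
$$V(x)-a\,xx^\top\ \text{ is affine in }x.\tag{SQ}$$
This condition does not depend on the affine coordinates. The Euclidean metric satisfies it with $a=0$, and the Shahshahani metric with $a=-1$.

**Proposition 3.1.** *Up to affine changes of coordinates and positive constant factors, the simple quadratic metrics are those with the following conjugate functions.*

| $\varphi(y)$ | exponential family |
|---|---|
| $\log(1+e^{y_1}+e^{y_2})$ | trinomial (replicator dynamics) |
| $(y_1^2+y_2^2)/2$ | Gaussian (projection dynamics) |
| $e^{y_1}+y_2^2/2$ | Poisson–Gaussian |
| $e^{y_1}+e^{y_2}$ | Poisson (Lotka–Volterra equations) |
| $-\log(1-e^{y_1}-e^{y_2})$ | negative trinomial |
| $-\log(y_1-e^{y_2})$ | negative binomial–gamma |
| $-\log(y_1-y_2^2/2)$ | gamma–Gaussian |
| $-\log(\cos y_1-e^{y_2})$ | hyperbolic |

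This is the list of Casalis (1996). Since we do not assume that $V$ is a variance function, we give a short proof in Appendix A. The theorems below do not depend on it.

### 3.2. Interior limit cycles

We begin with a convenient form of the Hopf criterion.

**Lemma 3.2.** *Let $p\in\mathcal X^\circ$ and $F=V(x)B(x-p)$, where $L=V(p)B$ has zero trace and positive determinant. Suppose that for some smooth $\rho>0$ and some quadratic form $q$,*
$$\operatorname{div}_\rho F=q(x-p)+O(|x-p|^3).$$
*If $q$ has nonzero average along the closed orbits of $\dot u=Lu$, then every neighborhood of $p$ contains a stable limit cycle of some matching game.*

*Proof.* The function $\operatorname{div}_\rho F$ depends only on $F$ and the area form $\rho\,dx$. Replacing $\rho$ by $\rho e^f$ adds $Df\cdot F$ to it. If the result still vanishes to second order, then $Df(p)=0$. In that case $q$ changes by the derivative of a quadratic form along $\dot u=Lu$, and its average is unchanged.

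We may therefore compute the average in the coordinates (2.2) with the standard area form, where $q=4\operatorname{Re}(c)|z|^2$. Hence $\operatorname{Re}c\ne0$. Replacing $B$ by $-B$ if necessary, we have $\operatorname{Re}c<0$. The games $(B+\mu g(p))(x-p)$ have linearizations $L+\mu I$, so the Hopf theorem applies. ∎

**Theorem 3.3.** *For $n=3$, the following are equivalent:*

1. *No matching game has a limit cycle in $\mathcal X^\circ$.*
2. *No matching game has a stable limit cycle in $\mathcal X^\circ$.*
3. *The metric is conformal to a simple quadratic metric.*

*Proof.* Clearly (1) implies (2).

To show that (3) implies (1), we may assume that $g$ is simple quadratic. Suppose first that $w^\top B=0$ for some $w\ne0$. Then $w\cdot y$ has constant derivative, so it is constant on any periodic orbit. Such an orbit would lie on a line in the $y$-plane, which is impossible.

If $B$ is invertible, let $\rho=\det g\cdot\exp(\ell\cdot y-a\varphi)$, where $\ell\in\mathbb R^2$. Since $\dot\varphi=x\cdot\dot y$, equation (3.1) gives
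$$\operatorname{div}_\rho F=\operatorname{tr}(BV(x))-a\,x\cdot(Bx+b)+\ell\cdot(Bx+b).$$
The quadratic terms cancel by (SQ), and we can choose $\ell$ so that the linear terms cancel too. Thus $\operatorname{div}_\rho F$ is constant. If there is a periodic orbit, the divergence theorem shows that this constant is zero. Then $\rho F=J\nabla H$ for some function $H$ on $\mathcal X^\circ$. The orbit is a regular level curve of $H$, so the neighboring orbits are closed as well.

We now assume (2) and prove (3) in three steps.

*Step 1: the metric is conformal to a Hessian metric.* Define a covector field $\lambda$ by
$$\partial_1g_{2j}-\partial_2g_{1j}=\lambda_1g_{2j}-\lambda_2g_{1j},\qquad j=1,2.$$
Fix $p\in\mathcal X^\circ$ and take $v=J(x-p)$. Then $(\det g)F=Jg(x)(x-p)$, and differentiation gives $\operatorname{div}_{\det g}F=\lambda\cdot F$. With $\rho=\det g\cdot e^{-\lambda(p)\cdot x}$, we get
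$$\operatorname{div}_\rho F=(\lambda(x)-\lambda(p))\cdot F,\qquad q(u)=\partial_u\lambda(p)\cdot Lu.$$
By Green's theorem, the integral of $q$ along a closed orbit of $\dot u=Lu$ is $\pm(\partial_1\lambda_2-\partial_2\lambda_1)(p)$ times the enclosed area.

Lemma 3.2 now shows that $\lambda$ is closed, so $\lambda=Df$ for some $f$. The metric $\tilde g=e^{-f}g$ satisfies $\partial_1\tilde g_{2j}=\partial_2\tilde g_{1j}$ and is therefore Hessian. We replace $g$ by $\tilde g$.

*Step 2: there are smooth functions $a$ and $\beta$ such that, for all $u$,*
$$\partial_u^2V=2a\,uu^\top+\beta\,(u^\top gu)\,V.\tag{3.2}$$
Fix $p$ and choose coordinates with $g(p)=I$. For a symmetric matrix $C$, put $R(C)=\sum_{k,l}C_{kl}\,\partial_k\partial_lV(p)$. The chain rule gives
$$\partial_k\partial_lV_{ij}(p)=\varphi_{ijkl}-\sum\nolimits_m\varphi_{ijm}\varphi_{klm},$$
where subscripts on $\varphi$ denote derivatives in $y$. Hence $R$ is self-adjoint for the trace inner product.

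Let $C$ be positive definite and take $v=B(x-p)$ with $B=CJ$. The average of $uu^\top$ along a closed orbit of $\dot u=CJu$ is a positive multiple of $C$. Choose $\rho=\det g\cdot e^{\ell\cdot y}$ so as to cancel the linear part of (3.1). Since $\dot y$ is affine in $x$, this leaves
$$q(u)=\tfrac12\operatorname{tr}\bigl(B\,\partial_u^2V(p)\bigr).\tag{3.3}$$
Lemma 3.2 yields $\operatorname{tr}(CJR(C))=0$. Diagonalizing $C$ shows that this is equivalent to $CR(C)=R(C)C$. Being polynomial in $C$, the identity holds for all symmetric $C$.

Apply it to $C=C_0+tI$ with $C_0$ traceless. We find that $R(I)$ is a multiple of $I$, and that the traceless part of $R(C_0)$ is a multiple of $C_0$. By linearity this multiple, say $2a$, does not depend on $C_0$. Thus $R(C)-2aC$ is always a multiple of $I$, and self-adjointness makes it $\beta\operatorname{tr}(C)I$. Taking $C=uu^\top$ gives (3.2), which is invariant under affine changes of coordinates. The functions $a$ and $\beta$ are smooth because $uu^\top$ and $V$ are linearly independent.

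*Step 3: $\beta=0$ and $a$ is constant.* Put $W=\beta V$ and polarize (3.2):
$$\partial_k\partial_lV=a(e_ke_l^\top+e_le_k^\top)+g_{kl}W.$$
Differentiate once more, using the symmetry of third derivatives and the identity $\partial_1g_{2l}=\partial_2g_{1l}$. At a point where $g=I$, with $a_i=\partial_ia$, we obtain
$$\partial_1W=\begin{pmatrix}0&a_2\\a_2&-2a_1\end{pmatrix},\qquad \partial_2W=\begin{pmatrix}-2a_2&a_1\\a_1&0\end{pmatrix}.$$
At this point $T_{ijk}=\partial_kV_{ij}=-\partial_i\partial_j\partial_kh$ is symmetric, and $\partial_kW_{ij}=\delta_{ij}\partial_k\beta+\beta T_{ijk}$. The off-diagonal entries give $\beta T_{112}=a_2$ and $\beta T_{122}=a_1$. The diagonal entries then give
$$D\beta=-3Da,\qquad \beta T_{ijk}=a_i\delta_{jk}+a_j\delta_{ik}+a_k\delta_{ij}.\tag{3.4}$$

Suppose that $\beta\ne0$ on a nonempty open set. There, put $\pi=Da/\beta=-\frac13D\log|\beta|$ and $\tau=V\pi$. In arbitrary affine coordinates, (3.4) says that
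$$\partial_uV=(\pi\cdot u)V+\tau u^\top+u\tau^\top.\tag{3.5}$$
Differentiating along $u$ gives
$$\partial_u^2V=\bigl[u\cdot\partial_u\pi+(\pi\cdot u)^2\bigr]V+mu^\top+um^\top,\qquad m=(\pi\cdot u)\tau+\partial_u\tau.$$
Compare this with (3.2), first on a covector that annihilates $u$. The bracket must equal $\beta\,u^\top gu$, and then $m=au$. Since $\pi$ is closed, the first of these identities polarizes to $\partial_u\pi=\beta gu-(\pi\cdot u)\pi$. Together with (3.5), this yields
$$au=m=2(\pi\cdot u)\tau+(\pi\cdot\tau+\beta)u.$$
So $\tau\pi^\top$, which has rank at most one, is a multiple of the identity. Hence $\pi=0$, and $V$ is locally constant by (3.5). But then (3.2) gives $\beta=0$, a contradiction.

Therefore $\beta\equiv0$, the function $a$ is constant by (3.4), and (3.2) is (SQ). ∎

**Example 3.1** (The log-barrier dynamics). Let $G=\operatorname{diag}(x_\alpha^{-2})$ and consider the Rock-Paper-Scissors game
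$$A=\begin{pmatrix}0&-1&1\\9&0&-4\\-2&3&0\end{pmatrix},$$
whose interior equilibrium is $(\frac14,\frac14,\frac12)$. Write $4x=(1+u_1+u_2,\ 1+u_1-u_2,\ 2-2u_1)$. Up to positive factors, the linearization and the form (3.3) are
$$L=\begin{pmatrix}6&10\\-15&-6\end{pmatrix},\qquad q(u)=9u_2^2-32u_1^2.$$
The averages of $u_1^2$ and $u_2^2$ are in the ratio $2:3$, so $q$ has negative average. Arbitrarily small changes of $A$ therefore create a stable limit cycle.

### 3.3. A characterization of the replicator dynamics

**Theorem 3.4.** *Let $n=3$ and let the metric be extendable. If it is conformal to the Shahshahani metric, no matching game has a limit cycle. Otherwise, some matching game has a stable limit cycle, which is interior in the minimal-rank case.*

*Proof.* A full-rank extendable metric is not conformal to the Shahshahani metric, since $M/\operatorname{tr}M$ has rank two on the edges. Lemma C.1 shows that every such metric has a stable limit cycle in some matching game.

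In the minimal-rank case all periodic orbits are interior. By Theorem 3.3, it suffices to show that if the metric is conformal to a simple quadratic one, then the latter is a multiple of the Shahshahani metric.

Let $Q(x)$ be the $3\times3$ matrix representing the inverse of the simple quadratic metric. Its entries are quadratic polynomials, and $Q=(\operatorname{tr}Q/\operatorname{tr}M)M$ on $\mathcal X^\circ$. On the relative interior of the edge $\{x_\alpha=0\}$ we have $\operatorname{tr}M>0$ and $Me_\alpha=0$. By continuity, $Qe_\alpha=0$ there.

For $\alpha\ne\beta$, the polynomial $Q_{\alpha\beta}$ thus vanishes on two edges, so it is a constant multiple of $x_\alpha x_\beta$. By (SQ), the constant is $a$. Since the rows of $Q$ sum to zero, $Q=-a(\operatorname{diag}(x)-xx^\top)$. ∎

## 4. Four or more strategies

In this section $d\ge3$. If the metric is conformal to a constant one, the interior orbits of every matching game are those of an affine differential equation. We show that every other metric produces interior limit cycles and interior chaos.

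### 4.1. A model system

Consider the following system on $\mathbb R^d$, with parameters $\gamma$ and $\varepsilon$:
$$\dot X_1=X_3,\quad \dot X_2=-\varepsilon X_1+X_1X_3,\quad \dot X_3=X_2-X_3-\gamma X_1,\quad \dot X_j=-X_j\ \ (j\ge4).\tag{4.1}$$
The first three equations say that $\xi=X_1$ solves
$$\dddot\xi+\ddot\xi+\gamma\dot\xi+\varepsilon\xi=\xi\dot\xi.\tag{4.2}$$
For $\gamma=0$, this is a rescaled, differentiated form of the "simplest dissipative chaotic flow" that Sprott (1997) found numerically. We need a proof of chaos, and we give one for small $\varepsilon$, a different parameter range from his.

**Proposition 4.1.**

1. *For $\gamma=1$ and $\varepsilon$ slightly larger than $1$, system (4.1) has a hyperbolic stable limit cycle.*
2. *For $\gamma=0$ and each sufficiently small $\varepsilon>0$, there is a closed ball such that every vector field sufficiently $C^1$-close to (4.1) on this ball has a horseshoe whose orbits lie in the ball.*

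The proof is in Appendix B.

### 4.2. Interior cycles and horseshoes

The next lemma finds (4.1) inside the dynamics of every metric that is not conformally constant. Weighted rescalings are a standard way to locate chaos in unfoldings of singularities (see Ibáñez and Rodríguez, 2005). Here the rescaling also acts on the game, which keeps the linear part fixed.

**Lemma 4.2.** *Let $O\subset\mathcal X^\circ$ be a connected open set on which $g$ is not conformal to a constant metric, and fix $\gamma$ and $\varepsilon$. There are a point $p\in O$, invertible matrices $D_r\to0$, and matching games $v_r$ whose dynamics, in the coordinates $x=p+D_rX$, converge to (4.1) in $C^1$ on compact sets as $r\downarrow0$.*

*Proof.* For $p\in O$, put
$$\Gamma_p(u)=\partial_uV(p)\,g(p)u=-V(p)\,\partial_ug(p)\,u.$$
Suppose that $\Gamma_p(u)$ is parallel to $u$ for all $u$. Since $\Gamma_p$ is quadratic, $\Gamma_p(u)=-(\ell\cdot u)u$ for some covector $\ell$. The tensor $\partial_kg_{ij}-\ell_kg_{ij}$ is then antisymmetric in $(k,i)$ and symmetric in $(i,j)$, so it vanishes. Hence $g/(\det g)^{1/d}$ has zero derivative at $p$. By hypothesis, this cannot happen at every $p\in O$.

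Choose $p$ and $u$ such that $u$ and $\Gamma_p(u)$ are independent. Take coordinates centered at $p$ with $e_1=u$ and $e_2=\Gamma_p(u)$. The matrix $N(x)=V(x)g(0)$ then satisfies
$$N(0)=I,\qquad \partial_1N_{21}(0)=1.$$
Let $L$ be the linear part of (4.1), and set
$$D_r=\operatorname{diag}(r^2,r^4,r^3,\dots,r^3),\qquad v_r(x)=g(0)D_rLD_r^{-1}x.$$
In the coordinates $X$, the dynamics are $\dot X=D_r^{-1}N(D_rX)D_r\,LX$.

Let $w_i$ be the exponents in $D_r$. The $(i,j)$ entry of $D_r^{-1}N(D_rX)D_r$ is
$$\delta_{ij}+\sum\nolimits_k r^{w_k+w_j-w_i}\,\partial_kN_{ij}(0)X_k+O(r^2),$$
with the error measured in $C^1$ on compact sets. The exponent $w_k+w_j-w_i$ is positive except when $i=2$ and $j=k=1$, where it is zero. The limit is therefore $\dot X=(I+X_1e_2e_1^\top)LX$, which is (4.1). ∎

**Theorem 4.3.** *Let $n\ge4$, and let $O\subset\mathcal X^\circ$ be a connected open set on which the metric is not conformal to a constant one. There is a nonempty open set of payoff matrices for which (RmD) has a stable limit cycle in $O$. There is also a nonempty open set of payoff matrices for which it has a horseshoe in $O$.*

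*Proof.* Both conclusions of Proposition 4.1 persist under perturbations that are $C^1$-small on a fixed ball. By Lemma 4.2, they hold for the corresponding games $v_r$ when $r$ is small, and the image of the ball then lies in $O$. With $r$ fixed, a small change of the payoff matrix is a further $C^1$-small perturbation. ∎

*Remark 4.1.* A Hessian metric that is conformal to a constant one is itself constant, by the symmetry of third derivatives. On $\mathcal X^\circ$, Hessian dynamics coincide with symmetric reinforcement learning (Mertikopoulos and Sandholm, 2018, Section 8). Theorem 4.3 thus applies to such learning for every smooth, strongly convex penalty function that is not quadratic on the simplex.

*Remark 4.2.* The horseshoes are invariant sets. We do not claim that they attract an open set of initial conditions.

### 4.3. The general case

**Theorem 4.4.** *Let $n\ge4$. For every extendable metric, the Riemannian game dynamics have a horseshoe in some matching game.*

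*Proof.* By Theorem 4.3, we may assume that the metric is conformal to a constant one. Then $M/\operatorname{tr}M$ is constant on $\mathcal X^\circ$ and cannot lose rank on a facet, so the metric is full-rank extendable. The conformal factor therefore extends to a positive $C^1$ function on $\mathcal X$, and it affects only the speed of motion. The case of a constant metric is Lemma C.2. ∎

## Appendix A. The simple quadratic metrics

*Proof of Proposition 3.1.* The three functions in the table without logarithms have affine $V$. The others have the form $\varphi=\pm\log Z$, where each second derivative of $Z$ is a linear combination of $Z$ and its first derivatives. Hence $V=\pm(\operatorname{Hess}Z/Z-xx^\top)$ satisfies (SQ).

Conversely, take coordinates centered at an interior point with $V(0)=I$, and normalize $h(0)=0$ and $Dh(0)=0$. Write
$$V(x)u=u+x\circ u+a(x\cdot u)x,$$
where the trilinear form $(x\circ u)\cdot w$ is symmetric. The fields $V(x)u$ are constant in the coordinates $y$, so they commute. The terms of their brackets that are linear in $x$ give
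$$(x\circ u)\circ w-a(x\cdot u)w=(x\circ w)\circ u-a(x\cdot w)u.\tag{A.1}$$

If $a=0$, the symmetric operators $x\mapsto x\circ u$ commute. Diagonalizing them simultaneously gives $V=\operatorname{diag}(1+c_1x_1,\,1+c_2x_2)$. This yields the three cases without logarithms.

If $a\ne0$, give $\mathbb R1\oplus\mathbb R^2$ the commutative product with unit $1$ defined by $uw=u\circ w-a(u\cdot w)1$. It is associative by (A.1). Let $\chi(z)$ be the coefficient of $1$ in $z$. The function $x(y)$ defined by $1+x=e^y/\chi(e^y)$ solves $Dx=V(x)$ with $x(0)=0$. It follows that, near the origin,
$$\varphi(y)=-a^{-1}\log\chi(e^y).$$

The bilinear form $\chi(zz')$ is nondegenerate, with signature $(3,0)$ if $a<0$ and $(1,2)$ if $a>0$. The three-dimensional commutative unital algebras that admit such a form are $\mathbb R^3$, $\mathbb C\times\mathbb R$, $\mathbb R[t]/(t^2)\times\mathbb R$ and $\mathbb R[t]/(t^3)$. In suitable affine coordinates on the algebra, $\chi(e^y)$ is respectively
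$$e^{y_0}\pm e^{y_1}\pm e^{y_2},\quad e^{y_0}\cos y_1\pm e^{y_2},\quad e^{y_0}y_1\pm e^{y_2},\quad e^{y_0}(y_1\pm y_2^2/2).$$
Signature $(3,0)$ occurs only in the first case with plus signs, and signature $(1,2)$ forces minus signs. Projecting along the unit onto $\{y_0=0\}$ changes $\varphi$ by an affine function and gives the remaining five cases. Since $V$ is polynomial, its local form determines it everywhere. ∎

## Appendix B. Dynamics of the model system

*Proof of Proposition 4.1(1).* At $\gamma=\varepsilon=1$, the characteristic polynomial of (4.2) is $\Delta(\lambda)=(\lambda^2+1)(\lambda+1)$. The root $i$ moves with velocity $d\lambda/d\varepsilon=-1/\Delta'(i)=(1+i)/4$.

On the center manifold, write $\xi=z+\bar z+kz^2+\bar k\bar z^2+k_0|z|^2+\cdots$, with $z$ as in (2.2). Substituting in (4.2) and comparing the terms in $|z|^2$, $z^2$ and $z|z|^2$ gives
$$k_0=0,\qquad \Delta(2i)k=i,\qquad \Delta'(i)c=ik.$$
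Thus $c=(-3+i)/60$, and the Hopf theorem applies. ∎

For part (2), we exploit a slow passage along an invariant line, a mechanism familiar from models such as that of Hughes and Proctor (1990). Solutions wind around the line many times, and their final angle decides whether they leave it early or late. The last step is a covering argument in the style of Zgliczyński and Gidea (2004).

*Proof of Proposition 4.1(2).* Put $w=\dot\xi-\varepsilon$ and $u=\ddot\xi$. In these affine coordinates,
$$\dot\xi=\varepsilon+w,\qquad \dot w=u,\qquad \dot u=\xi w-u.$$
The function $I=\xi^2/2-w-u$ satisfies $\dot I=\varepsilon\xi$. Where $I>0$, write $s=\sqrt{2I}$. Also put $\rho=(w^2+u^2)^{1/2}$. A solution that starts with $\rho>0$ keeps $\rho>0$.

Fix $S=1600$ and $\eta=1/12$, and define
$$\Sigma=\{w=-\eta,\ \ \xi>0,\ \ S\le s\le4S,\ \ -9\le u\le-\eta/5,\ \ |X_j|\le1\text{ for }j\ge4\}.$$
This is a box in the coordinates $(s,u,X_4,\dots,X_d)$, and it is transverse to the flow. We follow a solution from $q\in\Sigma$, writing $s_0$ for the initial value of $s$. All estimates are uniform in $q$ for small $\varepsilon$.

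*Step 1: approach to the line $\rho=0$.* For $\varepsilon=0$ we have $\ddot\xi+\dot\xi=(\xi^2-s_0^2)/2$. The energy
$$H=w^2/2+s_0^2\xi/2-\xi^3/6$$
satisfies $\dot H=-w^2$, and it equals $s_0^3/3$ at the saddle $\xi=s_0$. Initially $S-1<\xi<s_0$ and $H\le s_0^3/3+\eta^2/2$.

While $\xi>0$, both $w$ and $u$ stay negative, so $w\le-\eta$. Thus $\xi$ reaches $0$, and by then $H$ has fallen by at least $\eta(S-1)>\eta^2/2$. The solution is now trapped in the potential well, and it converges to $\xi=-s_0$, $w=u=0$. The convergence is uniform on $\Sigma$, by Dini's theorem applied to $H$.

Put $\Omega=-\xi-1/4$ and $E=(u+w/2)^2+\Omega w^2$. By continuity in $\varepsilon$, there are constants $t_0$ and $c_0>0$ such that, for all small $\varepsilon$,
$$|\xi(t_0)+s_0|<1/4,\qquad c_0<E(t_0)<1/400.$$

*Step 2: drift along the line.* Differentiation gives $\dot E=-E-\dot\xi w^2$. As long as $\xi\le-1$ and $|\dot\xi|\le3/8$, we have $w^2\le4E/3$, and hence
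$$-\tfrac32E\le\dot E\le-\tfrac12E,\qquad |w|\le\tfrac1{16}e^{-(t-t_0)/4}.$$
The bound on $\dot\xi$ therefore persists, and
$$|\xi(t)+s_0-\varepsilon(t-t_0)|\le1/2\tag{B.1}$$
until the time $t_1$ at which $\xi=-1$. Up to constant factors, $\rho(t_1)$ lies between $e^{-3s_0/(4\varepsilon)}$ and $e^{-(s_0-2)/(4\varepsilon)}$.

While $|\xi|\le1$ we have $|\dot\rho|\le2\rho$. So $\dot\xi\ge\varepsilon/2$ until $\xi$ reaches $1$, at a time $t_2\le t_1+4/\varepsilon$, and
$$e^{-4S/\varepsilon}\le\rho(t_2)\le e^{-1/\varepsilon}.\tag{B.2}$$

*Step 3: winding.* Follow the argument of $w-iu$ continuously from its initial value in $(\pi/2,\pi)$, and let $\theta(q)$ be its value at $t_2$. The function $\theta$ is continuous on $\Sigma$. The argument increases at each zero of $w$, so $\theta/\pi$ differs by a bounded amount from the number of zeros of $w$ in $[t_0,t_2]$.

The function $Y=e^{t/2}w$ solves $\ddot Y+\Omega Y=0$. If $s_0=S$, then $\Omega\le S+1$ on $[t_0,t_2]$, an interval of length at most $(S+4)/\varepsilon$. If $s_0=4S$, then (B.1) gives $\Omega\ge S$ for at least $2S/\varepsilon$ units of time. Sturm's comparison theorem yields
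$$\theta\le\tfrac32S^{3/2}/\varepsilon\ \text{ if }s_0=S,\qquad \theta\ge\tfrac74S^{3/2}/\varepsilon\ \text{ if }s_0=4S.$$
For small $\varepsilon$, we can therefore choose two disjoint intervals $\Theta_0,\Theta_1$ of the form $[(2k-1)\pi,2k\pi]$ that lie strictly between these bounds.

*Step 4: departure from the line.* Let $t_3$ be the first time after $t_2$ at which $|w|=\eta$ or $s=5S$. As long as $t\le t_3$ and $\xi\ge1/2$, the motion has at most two stages.

In the first stage $wu<0$. Both $|w|$ and $|u|$ decrease, so $\dot\xi\ge\varepsilon/2$.

The second stage begins once $wu\ge0$. Afterwards $wu>0$ and $|w|$ increases. The ratio $r=u/w$ satisfies $\dot r=\xi-r-r^2$, which is at least $3/16$ when $0\le r\le1/4$. Hence $r\ge1/4$ after the first $4/3$ units of time. The integral of $|w|$ over this stage is thus at most $(4/3+4)\eta<1/2$.

It follows that $\xi>1/2$ throughout $[t_2,t_3]$, so $\dot I\ge\varepsilon/2$. Therefore $t_3$ is finite, and every constraint that binds at $t_3$ is crossed transversally. The exit point $P(q)$, the state at time $t_3$, is thus continuous in $q$.

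If $w<0$ in the second stage, then $\xi\le s\le5S$ there. Consequently $u^2-5Sw^2$ is nonincreasing, which gives $|u|\le8$. If moreover $w(t_3)=-\eta$, then (B.2) shows that the stage lasts longer than $4/3$, because $\rho$ grows at a bounded exponential rate. So in this case
$$-8\le u(t_3)\le-\eta/4.\tag{B.3}$$

Define $\psi(q)=s(t_3)$ if $w(t_3)=-\eta$, and $\psi(q)=5S$ otherwise. This is a continuous function of the exit point. We claim that:

- (a) if $\psi(q)\in[S,4S]$, then $P(q)\in\Sigma$;
- (b) if $\theta(q)\in2\pi\mathbb Z$, then $\psi(q)>4S$;
- (c) if $\theta(q)\in\pi+2\pi\mathbb Z$, then $\psi(q)<S$.

Claim (a) follows from (B.3) and the contraction of $X_4,\dots,X_d$. In case (b), $u(t_2)=0$ and $w(t_2)>0$. Then $w$ stays positive and $\psi=5S$.

In case (c), the second stage starts at $t_2$ with $w<0$. With $\tau=\varepsilon(t-t_2)$, we have $\tau\le\xi\le\tau+1$ until the exit. Once $\tau\ge S/4=400$, the function $Z=|u|+20|w|$ satisfies
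$$\dot Z=\xi|w|+19|u|\ge19Z.$$
If the solution had not exited by $\tau=S/2$, then (B.2) would give $Z\ge e^{(19/4-4)S/\varepsilon}$ at that time. But $Z<10$ before the exit. So the exit occurs with $\xi\le S/2+1$ and $s^2\le\xi^2+17<S^2$. It must be through $w=-\eta$, which proves (c).

*Step 5: perturbation.* Now fix $\varepsilon$, and take a closed ball whose interior contains all of these solution segments. For a nearby vector field, define $t_2$, $\theta$, $t_3$, $P$ and $\psi$ in the same way. All crossings are transversal, and $\rho$ has a positive minimum along the unperturbed segments. These functions are therefore continuous and uniformly close to the unperturbed ones. By compactness and the strict margins above, claims (a)–(c) remain true. Also, $\theta$ remains below $\Theta_0$ and $\Theta_1$ on the face $\{s=S\}$, and above them on the face $\{s=4S\}$.

*Step 6: the horseshoe.* Let $K_i=\{q\in\Sigma:\theta(q)\in\Theta_i,\ \psi(q)\in[S,4S]\}$. For a small $\delta>0$, define $\psi_i$ on $\Sigma$ as follows:

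- $\psi_i=S-\delta$ where $\theta$ lies below $\Theta_i$;
- $\psi_i=4S+\delta$ where $\theta$ lies above $\Theta_i$;
- $\psi_i$ is $\psi$ truncated to $[S-\delta,4S+\delta]$ where $\theta\in\Theta_i$.

By (b) and (c), $\psi_i$ is continuous. Write $\zeta=(u,X_4,\dots,X_d)$. By Tietze's theorem, $\zeta\circ P$ extends from $\{\psi\in[S,4S]\}$ to a continuous map $\tilde\zeta$ from $\Sigma$ to the box $\zeta(\Sigma)$.

Given a binary sequence $(\sigma_k)$ of period $m$, consider the equations
$$\psi_{\sigma_k}(q_k)-s(q_{k+1})=0,\qquad \zeta(q_{k+1})-\tilde\zeta(q_k)=0,\qquad k\in\mathbb Z/m,$$
on the box $\Sigma^m$. The first expression has opposite signs on the faces $s(q_k)=S$ and $s(q_k)=4S$. Each component of the second has weakly opposite signs on the corresponding pair of faces for $q_{k+1}$. The Poincaré–Miranda theorem provides a solution. It satisfies $q_k\in K_{\sigma_k}$ and $P(q_k)=q_{k+1}$. Arbitrary sequences are obtained as limits of periodic ones, by compactness. ∎

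## Appendix C. Cycles and horseshoes at the boundary

**Lemma C.1.** *If $n=3$ and the metric is full-rank extendable, some matching game has a stable limit cycle.*

*Proof.* Take coordinates centered at the midpoint of an edge, such that $g(0)=I$ and $\mathcal X$ is locally $\{x_2\ge0\}$. Let $v(x)=(\delta I-J)(x-re_2)$ and put $x=rX$. As $r\downarrow0$, the rescaled field converges in $C^1$ on compact sets to
$$F_0(X)=\bigl(1+\delta X_1-X_2,\ \ X_1+\delta(X_2-1)\bigr),$$
and the normal $\nu$ converges to $e_2$.

In the limit system with $0<\delta<1$, solutions on the edge with $-1\le X_1<\delta$ slide to the right, up to the point $(\delta,0)$. From there,
$$X_2(t)=1-e^{\delta t}(\cos t-\delta\sin t).$$
So the solution leaves the edge with $\ddot X_2>0$ and returns to it transversally at a time in $(\pi,2\pi)$. The landing point tends to the origin as $\delta\downarrow0$. Fix $\delta$ so that it has $X_1\in(-1,\delta)$.

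These features persist for small $r$. The normal component of the field has one simple zero $q_r$ on the segment $[-1,1]$ of the edge, and the sliding velocity is positive on $[-1,q_r]$. The solution from $q_r$ enters the interior and lands transversally in $(-1,q_r)$. It then slides back to $q_r$, so it is periodic.

A solution that starts near this orbit stays near it and reaches the sliding segment within a bounded time. It then passes through $q_r$ and coincides with the periodic solution from then on. The orbit is therefore asymptotically stable. ∎

For the last lemma we construct a *sliding Shilnikov orbit*, a configuration introduced by Novaes and Teixeira (2015) and shown to generate chaos by Novaes et al. (2017). We include the short argument that we need.

**Lemma C.2.** *If $n\ge4$ and the metric is constant, some matching game has a horseshoe.*

*Proof.* Given numbers $\nu_2$ and $\nu_3$, choose affine coordinates $(z,u,k,\zeta)$, with $\zeta\in\mathbb R^{d-3}$, centered at the barycenter of a facet. Choose them so that $\mathcal X$ is locally $\{z\ge0\}$ and $\nu=(1,\nu_2,\nu_3,0)$. After scaling all coordinates, this description of $\mathcal X$ holds on any prescribed bounded set.

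Since $V$ is constant, some matching game has the interior dynamics
$$\dot z=u,\qquad\dot u=k,\qquad\dot k=-1-u,\qquad\dot\zeta=-\zeta.$$
We work in the invariant subspace $\zeta=0$. By (2.1), the sliding motion on $\{z=0,\ u<0\}$ is
$$\dot u=k-\nu_2u,\qquad\dot k=-1-(1+\nu_3)u.\tag{C.1}$$

The solution from $(z,u,k)=(0,0,c)$ with $c>0$ has $z(t)=c(1-\cos t)-(t-\sin t)$. The function $c(T)=(T-\sin T)/(1-\cos T)$ increases on $(0,2\pi)$, so the solution with $c=c(T)$ first returns to the facet at time $T$. For $T\in[3\pi/2,2\pi)$, it lands at $(u,k)=(-m,\kappa)$, where
$$m=1-\cos T-c\sin T>0,\qquad \kappa=c\cos T-\sin T>0.$$
Choose $\nu_2=-\kappa/m$ and $1+\nu_3=1/m$. The landing point is then the rest point of (C.1). Its eigenvalues are $\delta\pm i\omega$, where
$$\delta=\kappa/(2m),\qquad \omega^2=(4m-\kappa^2)/(4m^2).$$

The quantity $4m-\kappa^2$ is positive at $T=3\pi/2$. It is negative near $2\pi$, where $m$ has order $(2\pi-T)^{-1}$ and $\kappa$ has order $(2\pi-T)^{-2}$. Take $T$ just below its first zero. Then the rest point is an unstable focus, $\omega$ is as small as we like, and $\delta$, $m$ and $c$ are close to positive limits.

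The backward solution of (C.1) from $(u,k)=(0,c)$ satisfies
$$u(-t)+m=me^{-\delta t}\Bigl(\cos\omega t+\delta\,\frac{\sin\omega t}{\omega}\Bigr)-ce^{-\delta t}\,\frac{\sin\omega t}{\omega}.$$
For $0<t\le\pi/\omega$, the right side is at most $me^{-\delta t}(1+\delta t)<m$. For $t\ge\pi/\omega$, it is at most $e^{-\delta t}(m+(\delta m+c)t)$, which is less than $m$ when $\omega$ is small. So this backward solution stays in $\{u<0\}$ and spirals into the focus. Since $\dot u=c>0$ at its starting point, the same is true for all points of a short closed segment $\Sigma\subset\{z=u=0\}$ centered at $k=c$.

Take polar coordinates around the focus, after a linear change of variables, such that (C.1) reads $\dot r=\delta r$, $\dot\vartheta=\omega$. Its orbits are labeled by
$$\Phi=\vartheta-(\omega/\delta)\log r \pmod{2\pi},$$
and $\Phi$ maps $\Sigma$ homeomorphically onto an arc.

The landing point of the solution from $(0,0,c')\in\Sigma$ depends smoothly on $c'$. Its derivative is nonzero because the interior flow preserves $(u+1)^2+k^2$. As $c'\downarrow c$, the landing point therefore has $r\to0$ while $\vartheta$ converges. A continuous lift of its label $\Phi$ thus tends to infinity.

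Hence there are two disjoint compact intervals $K_0,K_1\subset\Sigma$, as close to $c$ as we like, on each of which the labels of the landing points fill exactly the arc $\Phi(\Sigma)$. These landing points have smaller $r$ than any point of $\Sigma$, so they slide out to $\Sigma$. The resulting return map is continuous and sends each $K_i$ onto $\Sigma$. Compactness gives every itinerary, and the intermediate value theorem gives a periodic point for each periodic itinerary. ∎
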